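\documentclass[11pt]{article}

\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\phis}{\varphi_s}
\newcommand{\phid}{\varphi_d}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Nn}{\mathcal{N}}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\Out}{Out}
\DeclareMathOperator{\supp}{supp}

\title{Which architectures support large integrated information:
complexes on every strongly connected wiring, and parity lattices
with doubly exponential $\Phi$}
\author{Claude}
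\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Integrated information theory (IIT~4.0) accepts a system as a subject, or
\emph{complex}, only if it is more integrated than each of its subsystems, and then
measures it by a number $\Phi$. Mayeux recently exhibited complexes of $N$ binary units
with $\Phi=2^{\Theta(N^2)}$. We ask what an arbitrary architecture on $N\ge3$ binary units
can achieve, and prove two things. First, every strongly connected wiring $G$ carries a
complex, and when its connections are reciprocal the supremum $\Phi^*(G)$ of $\Phi$ over
such complexes satisfies
\[
  \log_2\Phi^*(G)=\kappa(G)+O(N^2\log N),
\]
where $\kappa(G)$ is an explicit count of connected sets of units. For directed wirings
the leading terms of our two bounds differ by a factor of at most $N$. Hence every
connected reciprocal wiring with self-connections, even a chain, supports doubly
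exponential $\Phi$. The complexes used here have very weak couplings that depend on $N$.
Second, a fixed local rule suffices on lattices. In dimension at least two, let each unit
take the exclusive-or of itself and its nearest neighbours. On every large torus of side
divisible by three, at any error probability below $1/2$, and in every state that the
noiseless rule can produce, this grid is a complex with $\Phi=2^{2^{\Theta(N)}}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Integrated information theory~\cite{iit40} makes two separate judgements about a physical
system. The exclusion postulate decides whether the system is a subject at all: its system
integrated information $\phis$ must exceed that of every overlapping candidate. A system
that passes is a complex, and the theory then measures it by $\Phi$, a sum over its
irreducible mechanisms and the relations among them. Many of the theory's predictions
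concern the way these two judgements depend on architecture.

Zaeemzadeh and Tononi~\cite{zt} showed that $\Phi$ is at most doubly exponential in the
number $N$ of units, and they stated the prevailing expectation in two halves. Densely
connected lattices should form large complexes with enormous $\Phi$. Large systems with
fault lines, or with much indeterminism or degeneracy, should fall apart into small
complexes with very small $\Phi$. The first half has a history. Aaronson~\cite{aaronson}
objected to an earlier version of the theory that simple linear networks receive large
values, and the ensuing exchange with Tononi turned on a planar grid of exclusive-or
gates. Grids have since become the theory's model of spatial experience~\cite{haun}, and
their status is still debated~\cite{barrett}.

Mayeux~\cite{mayeux} identified what such discussions leave out, namely a proof that the
system in question is a complex, and he supplied the first growing family for which both
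exclusion and a lower bound are proved. It is the cycle in which each unit takes the
exclusive-or of three consecutive units, with $N\ge8$ and $3\nmid N$, and it has
$\Phi=2^{\Theta(N^2)}$. He had expected doubly exponential growth, but found that only
arcs of the cycle are irreducible. His paper opens by asking how large $\Phi$ can be and
which architectures make it large. The present paper is about the second question. Other
recent exact results concern $\phis$ of noisy permutation networks~\cite{tanabe} and
feedforward simulations of noisy systems~\cite{portillo}.

We attach to each wiring diagram a family of \emph{linked} sets of units, defined by
connectivity alone, and show that counting them gives the largest $\Phi$ that a complex
with this wiring can have. For reciprocal wirings the count gives $\log_2\Phi$ up to an
additive $O(N^2\log N)$; for directed ones a further factor of at most $N$ remains. It is
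familiar that a disconnected mechanism is reducible~\cite{pyphi,haun,barrett}, and that a
complex must be strongly connected (\cite{iit40}, \cite[Lemma~1]{portillo}). What is new
is the converse: on any strongly connected wiring, one choice of transition probabilities
satisfies exclusion, makes every linked set irreducible, and places a prescribed unit in
the effect purview of every linked set that feeds it.

We then turn to a fixed rule, and prove that exclusive-or lattices of suitable side are
complexes, with or without noise. Their $\Phi$ is doubly exponential, with one exception:
cycles in which each unit reads an interval, which is the case Mayeux studied. So the
first half of the expectation of~\cite{zt} already holds on nearest-neighbour grids. The
second half, read as a general statement about substrates, is false, since these grids may
be degenerate and arbitrarily close to pure noise.

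Both exclusion proofs rest on one observation. The theory averages over the past of the
units outside a candidate. A parity gate with a completely uncertain input says nothing
about its other inputs. A subsystem that leaves out an uncertain input of one of its gates
therefore has no integrated cause, and there is no need to locate any minimum partition of
the system.

\paragraph{Organization.} Section~\ref{sec:prelim} recalls the definitions, and
Section~\ref{sec:results} states the results. Section~\ref{sec:damage} introduces a class
of substrates in which cuts are easy to evaluate. Section~\ref{sec:exclusion} proves
exclusion, Section~\ref{sec:distinctions} studies the distinctions and their purviews, and
Section~\ref{sec:bounds} derives the bounds. Section~\ref{sec:scope} treats the recent
revision of the theory~\cite{mayner} and records the limits of the results.

\section{Preliminaries}
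\label{sec:prelim}

We use IIT~4.0 as published in~\cite{iit40}, in a notation that treats causes and effects
together. Logarithms are to base $2$. There is a set $V$ of $N\ge3$ units, with states
$x\in\{\pm1\}^V$. We write $x^T=\prod_{i\in T}x_i$, and $\one$ for the all-plus state. A
\emph{substrate} gives for each unit $j$ the probability $p_j(y\mid x)$ that its next state
is $y$; the units update independently. The current state $u$ is assumed to have a possible
predecessor.

The \emph{window} $W_j$ is the set of units on which $p_j$ depends, and $j$ \emph{reads}
those units. The \emph{wiring} is the digraph with an arrow $i\to j$ whenever $i\in W_j$;
loops are allowed. It is \emph{reciprocal} if $i\in W_j$ implies $j\in W_i$. For
$M\subseteq V$ put
\[
  \In(M)=\bigcup_{j\in M}W_j,\qquad \Out(M)=\{j: W_j\cap M\ne\emptyset\}.
\]

\paragraph{Cuts.} For $A\subseteq V$, let $p_j(y\mid x_A)$ be the uniform average of
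$p_j(y\mid x)$ over the units outside $A$, and let
$\pi(y_B\mid x_A)=\prod_{j\in B}p_j(y_j\mid x_A)$. A \emph{cut} $\theta$ tells each $j\in B$
which set $K_j\subseteq A$ it \emph{keeps}. Its size and its \emph{damage} are
\[
  \Nn(\theta)=\sum_{j\in B}|A\setminus K_j|,\qquad
  D(\theta)=\max\Bigl\{0,\ \sum_{j\in B}\log\frac{p_j(y_j\mid x_A)}{p_j(y_j\mid x_{K_j})}\Bigr\}.
\]
The word is borrowed from~\cite{mayeux}, where $D$ is a count of units.

\paragraph{Distinctions.} Fix a nonempty mechanism $M$ and a nonempty purview $Z$ in a
state $z$. The two sides of the analysis use the following pairs and \emph{selectivities}
$\sigma$:
\begin{align*}
  \text{effect:}\quad &(x_A,y_B)=(u_M,z), & \sigma&=\pi(z\mid u_M);\\
  \text{cause:}\quad &(x_A,y_B)=(z,u_M), &
     \sigma&=\pi(u_M\mid z)\Big/\sum\nolimits_{z'}\pi(u_M\mid z').
\end{align*}
The state $z$ is \emph{maximal} if it maximizes the intrinsic information
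\begin{equation}\label{eq:ii}
  \sigma\log\frac{\pi(y_B\mid x_A)}{2^{-|A|}\sum_{x'_A}\pi(y_B\mid x'_A)} .
\end{equation}
The \emph{value} of a cut is $\sigma D$. Both this and~\eqref{eq:ii} are zero when
$\sigma=0$. A \emph{partition} of $(M,Z)$ divides the disjoint union of $M$ and $Z$ into
blocks, subject to the rule that a block containing all of $M$ contains nothing of $Z$. It
defines the cut in which each unit of $B$ keeps the units of $A$ in its own block. For
maximal $z$, $\varphi(M,Z,z)$ is the value of the \emph{minimum partition}, the one with
least value per size; ties go to the larger value.

On each side, the pairs $(Z,z)$ that maximize $\varphi(M,Z,z)$ are the \emph{maximally
irreducible purviews}, and $\phid(M)$ is the smaller of the two maxima. The system's own
cause and effect states are maximal states for $M=Z=V$. A mechanism is a
\emph{distinction} if $\phid(M)>0$ and it has maximally irreducible purviews that agree
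with those states. Its \emph{support} is the union of the two purviews, as a set of
\emph{stated units}, that is, of pairs (unit, state). The quantity $\Phi$ is the sum of
three contributions: $\phid(M)$ for each distinction; a self-relation term between $0$ and
$\phid(M)$ for each distinction; and, for each set $\mathbf d$ of two or more distinctions,
the relation term~\cite[Eq.~8]{zt}
\[
  \Bigl|\bigcap_{M\in\mathbf d}\supp M\Bigr|\cdot\min_{M\in\mathbf d}\frac{\phid(M)}{|\supp M|}.
\]
Following~\cite{mayeux}, a \emph{selector} is a resolution of the ties, here among system
states as well as purviews, and $\Phi_{\max}$ is the largest $\Phi$ over selectors.

\paragraph{Exclusion.} For a candidate $S\subseteq V$, the units outside $S$ are first
eliminated by~\cite[Eqs.~3--4]{iit40}, the convention also used in~\cite{mayeux}. On the
effect side they are held in their current state. On the cause side they are averaged
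against the posterior distribution $\mu(x)\propto\prod_{j\in V}p_j(u_j\mid x)$:
\begin{equation}\label{eq:background}
  p^e_j(y\mid x_S)=p_j(y\mid x_S,u_{V\setminus S}),\qquad
  p^c_j(y\mid x_S)=\sum_{x'}\mu(x')\,p_j(y\mid x_S,x'_{V\setminus S}).
\end{equation}
Maximal states and values are then defined as above, with $M=Z=S$. A \emph{system
partition} divides $S$ into at least two blocks, each labelled $\leftarrow$, $\rightarrow$
or $\leftrightarrow$. Every unit keeps its own block, and a unit in a block labelled
$\rightarrow$ also keeps the blocks labelled $\leftarrow$. The value $v(\theta)$ of the
partition is the smaller of its cause and effect values, and $\phis(S)$ is the value of the
minimum partition. Single units have $\phis=0$, as in~\cite{mayeux}; see
Section~\ref{sec:scope} for another convention. The substrate is a \emph{complex} in state
$u$ if $\phis(V)>\phis(S)$ for every nonempty proper $S$~\cite[Eq.~26]{iit40}.

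We need three facts about system partitions. Each has a block whose units keep only that
block. For each $j\in S$ there is one that \emph{isolates} $j$, in the sense that $j$ keeps
only itself and all other units keep everything. Finally, since $1\le\Nn\le N^2$,
\begin{equation}\label{eq:sandwich}
  \min_\theta v(\theta)\ \le\ \phis(S)\ \le\ N^2\min_\theta v(\theta).
\end{equation}

\section{The substrates and the results}
\label{sec:results}

A \emph{split} of a set is a division of it into two nonempty parts. The sets that matter
are those whose parts always share both a reader and an input.

\begin{definition}[Linked sets]
A nonempty $M\subseteq V$ is \emph{linked} in the wiring $G$ if every split
$M=M_1\sqcup M_2$ satisfies
\[
  \Out(M_1)\cap\Out(M_2)\ne\emptyset\qquad\text{and}\qquad \In(M_1)\cap\In(M_2)\ne\emptyset .
\]
Let $\lambda(G)$ be the number of linked sets, and put
\begin{align*}
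  \kappa(G)&=\max_{o\in V}\ \#\{M\text{ linked}: o\in\Out(M)\},\\
  \bar\kappa(G)&=\max_{o\in V}\ \#\{M\text{ linked}: o\in\Out(M)\cup\In(M)\}.
\end{align*}
\end{definition}

If $G$ is strongly connected then $\Out(M)$ is never empty, so
$\lambda/N\le\kappa\le\bar\kappa\le\lambda$. If $G$ is reciprocal then $\kappa=\bar\kappa$.
Let $\Phi^*(G)$ be the supremum of $\Phi_{\max}$ over all substrates with wiring $G$ and all
states in which they are complexes. Our first theorem says that exclusion asks nothing of a
wiring beyond strong connectivity, and that the counts above govern $\Phi^*$.

\begin{theorem}[All wirings]
\label{thm:wiring}
A wiring $G$ on $N\ge3$ units carries a complex if and only if it is strongly connected. In
that case
\[
  \kappa(G)-55N^2\log N\ \le\ \log\Phi^*(G)\ \le\ \bar\kappa(G)+2\log N+2 .
\]
In particular, $\log\Phi^*(G)=\kappa(G)+O(N^2\log N)$ for connected reciprocal wirings.
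\end{theorem}

The counts are often exponential in $N$, and the error term is then negligible.

\begin{corollary}[Architectures]
\label{cor:arch}
The following hold as $N\to\infty$.
\begin{enumerate}
\item[(i)] If $G$ is connected and reciprocal and every unit reads itself, then
  $\kappa(G)\ge2^{N/2}$ and $\log\Phi^*(G)=(1+o(1))\kappa(G)$.
\item[(ii)] If one unit reads all units and is read by all units, itself included, then
  $\log\Phi^*(G)=2^N+O(N^2\log N)$. Thus $2N-1$ connections do as well as $N^2$, to this
  precision.
\item[(iii)] On the cycle with windows $\{j,j+1,j+2\}$, or with windows $\{j-1,j,j+1\}$,
  \[
    \log\Phi^*(G)=(1+o(1))\,\frac{N}{\sqrt5}\Bigl(\frac{1+\sqrt5}{2}\Bigr)^{N}.
  \]
\item[(iv)] Fix $0<\delta<1$. Strongly connected wirings with in- and out-degrees at most
  $(1-\delta)\sqrt{\log N}$ have $\log\Phi^*(G)=o(2^N)$. Some wirings with degrees at most
  $3\sqrt{\log N}$ have $\log\Phi^*(G)=(1+o(1))2^N$.
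\end{enumerate}
\end{corollary}

By (iii), the doubly exponential growth that Mayeux first expected does occur on his wiring,
under a different update rule. Our second theorem keeps his rule and changes the window.

\begin{definition}[Parity lattices]
Let $W\subset\Z^d$ be a finite set whose differences generate $\Z^d$, and let $0<\eta\le1$.
On the torus $V=(\Z/L\Z)^d$, with $N=L^d$ and $L$ large enough that $W$ embeds, let
$\mathscr P(W,L,\eta)$ be the substrate
\[
  p_j(y\mid x)=\tfrac12\bigl(1+\eta\,y\,F(x)_j\bigr),\qquad F(x)_j=x^{j+W}.
\]
\end{definition}

If $+1$ is read as off and $-1$ as on, each unit computes the exclusive-or of its window and
errs with probability $(1-\eta)/2$. The image of $F$ contains the all-off state. When
$\eta=1$ it consists of all the states that have a predecessor.

\begin{theorem}[Parity lattices]
\label{thm:parity}
For each such $W$ there are $L_0\ge1$ and $c>0$ with the following properties. Let $L$ be a
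sufficiently large multiple of $L_0$, let $0<\eta\le1$, and let $u$ be in the image of $F$.
\begin{enumerate}
\item[(i)] $\mathscr P(W,L,\eta)$ is a complex in state $u$, and every proper subsystem has
  $\phis=0$.
\item[(ii)] If $d=1$ and $W$ is an interval, then $\Phi_{\max}\le2^{O(N^2)}$. For every other
  $W$,
  \[
    \Phi_{\max}\ \ge\ \eta\cdot2^{2^{cN}} .
  \]
\end{enumerate}
For the nearest-neighbour window $\{0,\pm e_1,\dots,\pm e_d\}$ one may take $L_0=3$.
\end{theorem}

These complexes may have very small $\phis$, and their exclusion proofs use the averaging
in~\eqref{eq:background}. On wirings with a Hamiltonian cycle, which include the cycles of
Corollary~\ref{cor:arch} and all nearest-neighbour tori, we can remove both features. The
price is a factor of at most $N$ in the leading term.

\begin{proposition}[Hamiltonian wirings]
\label{prop:ham}
If $G$ has a directed Hamiltonian cycle, there is a substrate with wiring $G$ that satisfies,
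in state $\one$,
\[
  \phis(V)\ge1-\frac1N,\qquad \phis(S)\le\frac1N\quad(\emptyset\ne S\subsetneq V),\qquad
  \log\Phi_{\max}\ge\frac{\lambda(G)}{N}-5N .
\]
These bounds do not depend on how the past of the background is treated.
\end{proposition}

\section{The damage model}
\label{sec:damage}

All three constructions belong to one class, in which the maximal states are known and damage
has a closed form.

\begin{definition}[Aligned substrates]
A substrate with nonempty windows is \emph{aligned} if
\[
  p_j(+1\mid x)=\beta_j\Bigl(1+\sum_{\emptyset\ne T\subseteq W_j}c_{j,T}\,x^T\Bigr),
  \qquad \beta_j\ge\tfrac12,\quad c_{j,T}\ge0 .
\]
The sets $T$ with $c_{j,T}>0$ are the \emph{terms} of $j$; their union is $W_j$. We put
$a_j(R)=\sum_{T\subseteq R}c_{j,T}$.
\end{definition}

Averaging over the units outside $R$ deletes the terms not contained in $R$. Hence
\begin{equation}\label{eq:top}
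  p_j(+1\mid x_R)\ \le\ p_j(+1\mid\one_R)=\beta_j(1+a_j(R)),
\end{equation}
and in particular $a_j(R)\le1$.

\begin{lemma}[Damage formula]
\label{lem:aligned}
Let the substrate be aligned and let $u=\one$. For all $M$ and $Z$, on either side, the
all-plus state of $Z$ is maximal and has $\sigma\ge2^{-N}$. Each cut has the same value at
every maximal state. At the all-plus state,
\[
  D(\theta)=\sum_{j\in B}\log\frac{1+a_j(A)}{1+a_j(K_j)} .
\]
All summands are nonnegative. If $j$ \emph{loses} a term $T$, meaning that $T\subseteq A$ and
$T\not\subseteq K_j$, then its summand is at least $c_{j,T}/2$.
\end{lemma}

\begin{proof}
On the cause side, \eqref{eq:ii} is a positive multiple of $P\log(P/\bar P)$, where
$P=\pi(\one_M\mid z)$ and $\bar P$ is its mean over $z$. This is largest exactly where $P$ is
largest. By~\eqref{eq:top}, that happens exactly when $z^T=1$ for every term $T\subseteq Z$ of
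every $j\in M$. The all-plus state has this property, and all states that have it give the same
probabilities before and after any cut.

On the effect side, for $\sigma(z)>0$ write~\eqref{eq:ii} as $-\sigma(z)\log\rho(z)$, where
$\rho(z)$ is the mean over $x_M$ of
\[
  \prod_{j\in Z}\frac{p_j(z_j\mid x_M)}{p_j(z_j\mid\one_M)} .
\]
By~\eqref{eq:top}, a factor is at most $1$ if $z_j=+1$ and at least $1$ if $z_j=-1$. So
$\rho(\one)\le1$ and $\rho(\one)\le\rho(z)$. Also $\sigma(z)\le\sigma(\one)$, because
$p_j(+1\mid\one_M)\ge\frac12$. Thus $\one$ is maximal. If $a_j(M)=0$ for all $j\in Z$, every cut
has value zero in every state. Otherwise $\rho(\one)<1$, and a tie forces
$\sigma(z)=\sigma(\one)$. Then $z_j=-1$ only where $p_j(+1\mid\one_M)=\frac12$. Such units have
$a_j(M)=0$ and contribute no damage in either state.

On both sides $\one$ is a most probable state, so $\sigma\ge2^{-N}$. The formula follows
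from~\eqref{eq:top}. If $j$ loses $T$, its summand is at least
$\log(1+c_{j,T}/2)\ge c_{j,T}/2$.
\end{proof}

We now define the substrate for Theorem~\ref{thm:wiring}. Each unit is a weak parity gate on
its whole window, which will give exclusion. Much weaker terms on the subsets of the window
will make every linked set irreducible. The coefficients of different units have different
orders of magnitude, which will let us control the purviews.

\begin{definition}[The graded substrate]
\label{def:graded}
Let $G$ be strongly connected on $V=\{1,\dots,N\}$, and let $o\in V$. Put $t=N^{-6}$ and
$E=5N^2$. For nonempty $T\subseteq W_j$ let
\[
  c_{j,T}=t^{\,E+j+2Nh(j,T)},\qquad
  h(j,T)=\begin{cases}
    N+|W_j\setminus T|, & j=o\text{ and }T\ne W_o,\\
    |W_j\setminus T|, & \text{otherwise.}
  \end{cases}
\]
Let $\beta_j=\frac12$ for $j\ne o$, and $\beta_o=1/(1+a_o(V))$. Call the result
$\mathscr G(G,o)$.
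\end{definition}

Since $h\le2N-1$, every coefficient is at least $t^{E+4N^2}=t^{9N^2}$. For
$\emptyset\ne T\subseteq R\subseteq W_j$ we have $h(j,T)\ge h(j,R)+|R\setminus T|$, and so
\begin{equation}\label{eq:graded}
  \sum_{\emptyset\ne T\subsetneq R}c_{j,T}\ \le\ \bigl((1+t^{2N})^N-1\bigr)c_{j,R}\ \le\
  t^{2N-1}c_{j,R}.
\end{equation}
In particular $a_j(V)\le2t^{E+1}$. So $\mathscr G(G,o)$ is a well-defined aligned substrate,
and its wiring is $G$. For $K\subsetneq R\subseteq W_j$ we obtain
\begin{equation}\label{eq:allornothing}
  (1-t)\,c_{j,R}\ \le\ \frac{a_j(R)-a_j(K)}{1+a_j(R)}\ \le\
  \ln\frac{1+a_j(R)}{1+a_j(K)}\ \le\ a_j(R)\ \le\ (1+t)\,c_{j,R}.
\end{equation}
In words, losing one input damages a unit almost as much as losing all of them.

\section{Exclusion}
\label{sec:exclusion}

If the wiring is not strongly connected, some nonempty proper set reads nothing outside itself.
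Label it $\leftarrow$ and its complement $\rightarrow$. This partition does no damage, so
$\phis(V)=0$ and the substrate is not a complex. If the wiring is strongly connected, every
nonempty proper set contains a \emph{boundary unit}, one that reads a unit outside the set.

\paragraph{The graded substrate.} Here the past is almost uniformly distributed, so a boundary
unit loses almost all of its parity term.

\begin{proposition}
\label{prop:gradedcomplex}
In state $\one$, the substrate $\mathscr G(G,o)$ satisfies
\[
  \phis(V)\ \ge\ 2^{-N}t^{E+N}\ >\ 6N^2t^{E+2N}\ \ge\ \phis(S)
\]
for every nonempty proper $S$. Hence it is a complex.
\end{proposition}

\begin{proof}
Any partition of $V$ has a block that keeps only itself. A boundary unit $j$ of that block
loses the term $W_j$. By Lemma~\ref{lem:aligned} and~\eqref{eq:allornothing}, the damage on each
side is at least $(1-t)t^{E+j}/\ln2\ge t^{E+N}$, and $\sigma\ge2^{-N}$. This gives the first
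inequality. The second says that $6N^22^N<N^{6N}$.

For the third, put $\gamma=2t^{E+1}$. Each $p_j(+1\mid x)/\beta_j$ lies within $\gamma$ of $1$,
so for every $x$
\[
  |2^N\mu(x)-1|\ \le\ \Bigl(\frac{1+\gamma}{1-\gamma}\Bigr)^N-1\ \le\ 3N\gamma\ \le\ t^E .
\]
Hence $|\mathbb E_\mu\,x^U|\le t^E$ for every nonempty $U\subseteq V$. Let $|S|\ge2$ and let $j$
be a boundary unit of $S$. In $p_j^c$ the coefficient $c_{j,W_j}$ is multiplied by
$\mathbb E_\mu\,x^{W_j\setminus S}$, and the other terms are bounded by~\eqref{eq:graded}.
Therefore
\begin{equation}\label{eq:flat}
  \bigl|p^c_j(+1\mid x_S)/\beta_j-1\bigr|\ \le\ t^{E+1}\bigl(t^E+t^{2N-1}\bigr)\ \le\
  H:=2t^{E+2N}
\end{equation}
for all $x_S$. Whatever the cause state of $S$ may be, isolating $j$ does damage at most
$\log\frac{1+H}{1-H}\le3H$ on the cause side. Now apply~\eqref{eq:sandwich}.
\end{proof}

\paragraph{Parity lattices.} Here a symmetry makes the relevant averages vanish exactly. Call
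$k\in\{\pm1\}^{\Z^d}$ a \emph{null pattern} if $k^{a+W}=1$ for every $a\in\Z^d$.

\begin{lemma}[Null patterns]
\label{lem:null}
There is $L_0$ such that, for every nonempty proper $U\subset W$, some null pattern $k$ has
period $L_0$ in each coordinate and satisfies $k^U=-1$. For the nearest-neighbour window,
$L_0=3$ works.
\end{lemma}

\begin{proof}
Work in the domain $\mathbb F_2[X_1^{\pm1},\dots,X_d^{\pm1}]$, and write
$P_U=\sum_{a\in U}X^a$. The difference between the largest and the smallest exponent of $X_i$ is
additive under multiplication, and it is no larger for $P_U$ than for $P_W$. So $P_U=QP_W$ would
force $Q$ to be a monomial, and then $|U|=|W|$. Hence $P_U\ne0$ in the quotient ring $\mathcal R$
by the ideal $(P_W)$.

Choose a maximal ideal $\mathfrak m$ of $\mathcal R$ containing the annihilator of $P_U$. In a
Noetherian ring, each element of $\bigcap_n\mathfrak m^n$ is annihilated by an element of
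$1+\mathfrak m$ (Krull's theorem, \cite[Theorem~10.17]{am}). So $P_U\notin\mathfrak m^n$ for some
$n$. A field that is finitely generated as an $\mathbb F_2$-algebra is
finite~\cite[Proposition~7.9]{am}. Thus $\mathcal R/\mathfrak m$ is finite, and so is
$\mathcal R/\mathfrak m^n$. Take an $\mathbb F_2$-linear functional $\psi$ on
$\mathcal R/\mathfrak m^n$ with $\psi(P_U)=1$, and set $k_a=(-1)^{\psi(X^a)}$. This is a null
pattern because $X^aP_W=0$, and it has $k^U=-1$. It is periodic because each $X_i$ is a unit of a
finite ring. Let $L_0$ be a common multiple of the periods obtained for the various $U$.

Now let $W$ be the nearest-neighbour window, and let $w=\pm e_i$. Set $k_a=+1$ if
$a_i\equiv w_i\pmod3$, and $k_a=-1$ otherwise. A window has two minus signs among its three
sites along direction $i$, and its other $2d-2$ sites have equal signs. So $k$ is null, and
$k^U=(-1)^{|U\setminus\{w\}|}$. Suppose that $|U\setminus\{w\}|$ were even for all $2d$ choices
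of $w$. If $|U|$ is even, then $U$ contains no $w$ and is empty. If $|U|$ is odd, then $U$
contains every $w$ and equals $W$.
\end{proof}

We also record a change of variables. For any state $v$, replacing $x$ by the coordinatewise
product $xv$, and $y$ by $yF(v)_j$, leaves $p_j(y\mid x)$ unchanged. Suppose that $u=F(x^*)$.
Taking $v=u$ identifies the effect side of the whole substrate at $u$ with its effect side at
$\one$. Taking $v=x^*$ does the same for the cause side. The all-plus purview states become the
restrictions of $F(u)$ and of $x^*$, respectively. So $\phis(V)$, the distinctions and their
values $\phid$ may all be computed at $\one$, for any choice of $x^*$. There
Lemma~\ref{lem:aligned} applies, each unit having a single term, of coefficient $\eta$.

\begin{proof}[Proof of Theorem~\ref{thm:parity}(i)]
The wiring is strongly connected, since $W$ generates the finite group $V$. As in
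Proposition~\ref{prop:gradedcomplex}, every partition of $V$ makes some unit lose its term, so
$\phis(V)\ge2^{-N-1}\eta>0$.

Let $S$ be proper, with $|S|\ge2$. Let $j$ be a boundary unit of $S$, and write
$W_j\setminus S=j+U$ with $\emptyset\ne U\subseteq W$. Then
\[
  p^c_j(y\mid x_S)=\tfrac12\bigl(1+\eta\,y\,x^{W_j\cap S}\;\mathbb E_\mu\,x^{j+U}\bigr).
\]
If $U=W$, this does not depend on $x_S$. Otherwise, translate the pattern of
Lemma~\ref{lem:null} by $j$. Since $L_0\mid L$, it gives a state $k$ of the torus with
$F(k)=\one$ and $k^{j+U}=-1$. The posterior $\mu(x)$ depends only on $F(x)$, so it is invariant
under $x\mapsto xk$. This map reverses the sign of $x^{j+U}$, whence
$\mathbb E_\mu\,x^{j+U}=0$. Again $p_j^c$ does not depend on $x_S$. In both cases isolating $j$
does no damage on the cause side, and $\phis(S)=0$.
\end{proof}

\section{The distinctions}
\label{sec:distinctions}

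We begin with the restrictions that a wiring places on every substrate. The second of them
needs an argument, because adding an irrelevant unit to a purview changes the sizes of the
partitions, and can change which partition is the minimum.

\begin{proposition}[Only linked sets]
\label{prop:necessary}
In any substrate with nonempty windows, and in any state, every distinction $M$ is linked. Its
effect purview lies in $\Out(M)$, and its cause purview lies in $\In(M)$.
\end{proposition}

\begin{proof}
Suppose that a split of $M$ has $\Out(M_1)\cap\Out(M_2)=\emptyset$. For any effect purview $Z$,
put $Z\cap\Out(M_1)$ in a block with $M_1$, and the rest of $Z$ in a block with $M_2$. This does
no damage, so $\phid(M)=0$. The same argument with $\In$ applies to causes.

Now let $\varphi(M,Z,z)>0$, and suppose that $i\in Z$ lies outside $\Out(M)$ on the effect side,
or outside $\In(M)$ on the cause side. Put $Z'=Z\setminus\{i\}$ and $z'=z_{Z'}$. The damage of a
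partition does not depend on where $i$ is placed, and $Z'\ne\emptyset$ since some damage is
done. Adjoining $i$ in state $z_i$ to any state of $Z'$ multiplies both $\sigma$
and~\eqref{eq:ii} by a constant $q$. On the cause side $q=\frac12$. On the effect side $q$ is
the mean of $p_i(z_i\mid x)$, and $0<q<1$ because $W_i\ne\emptyset$. In particular $z'$ is
maximal for $Z'$.

Let the minimum partition of $(M,Z')$ have damage $D_1$ and size $n_1$. Let the minimum
partition of $(M,Z)$ have damage $D_2$, and let its restriction to $(M,Z')$ have size $n_2$.
Put $m=|M|$. The latter partition has size at most $n_2+m$, while the former extends to one of
size $n_1+m$ by giving $i$ a block of its own. Minimality therefore gives
\[
  \frac{D_1}{n_1}\le\frac{D_2}{n_2},\qquad \frac{D_2}{n_2+m}\le\frac{D_1}{n_1+m}.
\]
Thus $D_2(n_1+m)\le D_1n_2+D_1m\le D_2n_1+D_1m$, and so $D_2\le D_1$. It follows that
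$\varphi(M,Z,z)\le q\,\varphi(M,Z',z')$, so $Z$ is not maximally irreducible.
\end{proof}

In aligned substrates there is a converse. A split \emph{divides} a set if both parts meet it.

\begin{lemma}[A criterion]
\label{lem:sufficient}
Let an aligned substrate be in state $\one$, with all its positive coefficients at least $c_0$.
Suppose that $M$ contains a term, and that every split of $M$ divides a term contained in $M$
and has $\In(M_1)\cap\In(M_2)\ne\emptyset$. Then $M$ is a distinction for the all-plus system
states, and $\phid(M)\ge2^{-N-1}c_0$. In particular, if the wiring is strongly connected and
$\{i\}$ is a term of $j$ whenever $i\in W_j$, the conclusion holds for every linked set.
\end{lemma}

\begin{proof}
Take $Z=V$ on both sides. We claim that every partition makes some unit lose a term. If $M$ lies
in one block, then nothing is kept. So the term contained in $M$ is lost on the effect side, and
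all terms of the units of $M$ are lost on the cause side. Otherwise, let $M_1$ be the nonempty
part of $M$ in one block and let $M_2$ be the rest. On the effect side, a term in $M$ divided by
this split lies in no single block, so it is lost. On the cause side, some $j_1\in M_1$ and
$j_2\in M_2$ read a common unit $i$. One of them is not in the block of $i$, and it loses a term
containing $i$.

Lemma~\ref{lem:aligned} now gives the bound on $\phid(M)$. It also shows that the maximally
irreducible purviews may be taken in the all-plus state.
\end{proof}

\paragraph{Purviews in the graded substrate.} Every linked set of $\mathscr G(G,o)$ is thus a
distinction. To reach the count $\kappa(G)$ we must show that $o$ belongs to every effect
purview in which Proposition~\ref{prop:necessary} allows it.

\begin{proposition}[A common unit]
\label{prop:common}
Let $M$ be linked, with $o\in\Out(M)$. In $\mathscr G(G,o)$, in state $\one$, some maximally
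irreducible effect purview of $M$ contains $o$.
\end{proposition}

\begin{proof}
For $j\in\Out(M)$ define the \emph{weight} $\omega_j=c_{j,W_j\cap M}/\ln2$, and let
$d_j=\log(1+a_j(M))$, the damage at $j$ when it keeps nothing. The exponents of $t$ in the
weights are distinct modulo $2N$, so any two weights differ by a factor of at least $1/t$. Call
$j$ \emph{damaged} by a partition if it does not keep all of $W_j\cap M$.
By~\eqref{eq:allornothing}, a damaged unit contributes between $(1-t)\omega_j$ and
$(1+t)\omega_j$. An undamaged unit contributes nothing.

Say that $Y\subseteq\Out(M)$ \emph{holds} $M$ if $Y\ne\emptyset$ and every split of $M$ divides
$W_j\cap M$ for some $j\in Y$. Let $Y\subseteq Z\subseteq\Out(M)$. If $Y$ holds $M$, every
partition of $(M,Z)$ damages a unit of $Y$. If it does not, some partition damages no unit of
$Y$ and lets the other units of $Z$ keep nothing. In particular, a purview $Z\subseteq\Out(M)$
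with $\varphi>0$ holds $M$.

\emph{Step 1: the damage of the minimum partition.} Suppose that $Z\subseteq\Out(M)$ holds $M$.
Let $b$ be the heaviest unit of $Z$ such that $\{j\in Z:\omega_j\ge\omega_b\}$ holds $M$. Call
$j\in Z$ \emph{light} if $\omega_j\le\omega_b$, and \emph{heavy} otherwise. We claim that the
minimum partition $\theta$ has damage
\begin{equation}\label{eq:bottleneck}
  D_Z=\sum_{j\text{ light}}d_j .
\end{equation}
Summing a geometric series gives $D_Z\le\frac{1+t}{1-t}\omega_b$. The heavy units do not hold
$M$, so some partition has damage $D_Z$. All sizes lie between $1$ and $N^2$, and hence
\[
  D(\theta)\le N^2D_Z<(1-t)\,\omega_b/t .
\]
So $\theta$ damages no heavy unit. It must then damage $b$, and $D(\theta)\ge(1-t)\omega_b$.
Suppose that some light unit shared a block with a unit of $M$. Move every light unit to a
block of its own. The damage becomes $D_Z$, so it grows by a factor of at most
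$(1+t)/(1-t)^2\le1+4t$. The size grows by at least $1$, hence by a factor of at least
$1+N^{-2}>1+4t$. This contradicts minimality. So the light units keep nothing, which
proves~\eqref{eq:bottleneck}.

\emph{Step 2: adding $o$.} Let $Z$ be a maximally irreducible effect purview, and suppose that
$o\notin Z$. By Lemma~\ref{lem:sufficient} and Proposition~\ref{prop:necessary}, $Z$ lies in
$\Out(M)$ and holds $M$. Put $Z^+=Z\cup\{o\}$. Enlarging $Z$ cannot lower $\omega_b$, so
$D_{Z^+}\ge D_Z$. The selectivity is multiplied by
\[
  q=\frac{1+a_o(M)}{1+a_o(V)} .
\]
If $W_o\subseteq M$, then $q=1$, and $Z^+$ is maximally irreducible too.

Otherwise $h(o,W_o\cap M)>N$, so $o$ has the least weight in $\Out(M)$. Then $b$ is unchanged,
and $D_{Z^+}=D_Z+d_o$. Now $D_Z\le t^E$ and $a_o(V)\le t^E$, whereas
$d_o\ge t^{9N^2}>t^{2E}$. Hence
\[
  q\,D_{Z^+}\ \ge\ \frac{D_Z+d_o}{1+a_o(V)}\ >\ D_Z ,
\]
which contradicts the choice of $Z$.
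\end{proof}

\paragraph{Distinctions of parity lattices.} On Mayeux's cycle, removing an interior unit
disconnects an arc. For every window that is not an interval, a mechanism can have many holes
and remain irreducible.

\begin{proposition}[Holes]
\label{prop:holes}
Suppose that $d\ge2$, or that $d=1$ and $W$ is not an interval. There is $\ell=\ell(W)$ such
that, for all large $L$, the substrate $\mathscr P(W,L,\eta)$ in state $\one$ has at least
$2^{\lfloor L/\ell\rfloor^d}$ distinctions with $\phid\ge2^{-N-1}\eta$.
\end{proposition}

\begin{proof}
Distances are measured in the maximum norm. Call two sites \emph{adjacent} if their windows
meet, that is, if they differ by an element of $W-W$. Since $W-W$ generates $\Z^d$, there is an
integer $s$ such that $0$ is joined to each $\pm e_i$ by a path of adjacent sites within
distance $s$ of $0$. Let $r=\max_{w\in W}\|w\|$, let $R=r+s$, and let $\ell=2R+2r+1$. Choose a
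set $\Lambda$ of $\lfloor L/\ell\rfloor^d$ sites at mutual distance at least $\ell$.

Fix $X\subseteq\Lambda$. Call a site \emph{free} if its window avoids $X$, and \emph{remote} if
its distance from $X$ exceeds $R$. Every site within distance $s$ of a remote site is free. So
two remote sites that differ by a unit step are joined by a path of adjacent free sites. We
claim that any two remote sites are joined by such a path.

Let $d\ge2$. The sites at distance exactly $R+1$ from a point of $X$ are remote, and they are
connected by unit steps. Any path of unit steps between remote sites can therefore be diverted
around the cubes of radius $R$ centred on $X$. This proves the claim.

Let $d=1$. Put $m=\max W-\min W\le2r$, and choose $g\notin W$ with $\min W<g<\max W$. The remote
sites form arcs, each with at least $\ell-2R-1\ge m$ sites, so it suffices to cross each
$a\in X$. The progression $a-g+m\Z$ has a term in the remote arc on each side of $a$, and
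consecutive terms are adjacent. No integer congruent to $g$ modulo $m$ lies in $W$, so the
windows of the intermediate terms avoid $a$. These terms are within distance $R$ of $a$, so
their windows also avoid the rest of $X$. This proves the claim.

Let $C_X$ be the component of free sites that contains the remote sites, and let
$M_X=\In(C_X)$. Then $M_X$ avoids $X$. If $a\in\Lambda\setminus X$ and $w\in W$, then $a-w$ is
remote, so $a\in M_X$. Thus $M_X\cap\Lambda=\Lambda\setminus X$, and the $2^{|\Lambda|}$ sets
$M_X$ are distinct.

Since $C_X$ is connected, every split of $M_X$ divides a window $W_j$ with $j\in C_X$, and this
window is a term contained in $M_X$. Two units of one window differ by an element of $W-W$, so
they have a common input. Lemma~\ref{lem:sufficient} applies, with $c_0=\eta$.
\end{proof}

\section{The bounds}
\label{sec:bounds}

We pass from distinctions to $\Phi$ by grouping the relations according to the stated units
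they share. This device comes from~\cite{iit40,zt}, and Mayeux uses it for his lower bound
in~\cite{mayeux}.

\begin{lemma}[Shared units]
\label{lem:count}
Fix a selector. If each stated unit lies in the supports of at most $n$ distinctions, then
$\Phi\le4N^22^n$. If $n\ge1$ distinctions with $\phid\ge\alpha$ share a stated unit, then
$\Phi\ge2^n\alpha/(4N)$.
\end{lemma}

\begin{proof}
Let $\mathcal D(v)$ be the set of distinctions whose support contains the stated unit $v$. Apart
from the self-relations, which at most double it, $\Phi$ equals
\[
  \sum_v\ \sum_{\emptyset\ne\mathbf d\subseteq\mathcal D(v)}\
  \min_{M\in\mathbf d}\frac{\phid(M)}{|\supp M|}.
\]
There are $2N$ stated units. Averaging over one binary input at most halves a probability, so
$D\le\Nn\le|M||Z|$, and each ratio is at most $N$. This gives the upper bound. For the lower
bound, keep the $2^n-1$ summands from the given family. Each is at least $\alpha/(2N)$.
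\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wiring}]
The first assertion was proved in Section~\ref{sec:exclusion}. By
Proposition~\ref{prop:necessary}, at most $\bar\kappa(G)$ distinctions share a stated unit, and
Lemma~\ref{lem:count} gives the upper bound.

For the lower bound, choose $o$ attaining $\kappa(G)$. The substrate $\mathscr G(G,o)$ is a
complex in state $\one$, by Proposition~\ref{prop:gradedcomplex}. By
Lemma~\ref{lem:sufficient}, every linked set is a distinction with
$\phid\ge2^{-N-1}t^{9N^2}$. By Proposition~\ref{prop:common}, there is a selector for which
$\kappa(G)$ of them share the stated unit $(o,+1)$. Hence
\[
  \log\Phi_{\max}\ \ge\ \kappa(G)-54N^2\log N-N-\log N-3\ \ge\ \kappa(G)-55N^2\log N .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:parity}(ii)]
Suppose first that $d=1$ and $W$ is an interval. On the effect side, a unit contributes damage
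only if its whole window lies in the mechanism. If $M$ is not an arc, split it into one of its
maximal arcs and the rest. Every window contained in $M$ lies in one of the two parts, so every
purview has a partition without damage. There are therefore at most $N^2$ distinctions, and
Lemma~\ref{lem:count} gives $\Phi_{\max}\le4N^22^{N^2}$.

For any other $W$, Proposition~\ref{prop:holes} and the change of variables in
Section~\ref{sec:exclusion} give $n=2^{\lfloor L/\ell\rfloor^d}$ distinctions in state $u$. Their
effect purviews are nonempty and agree with $F(u)$, so at least $n/N$ of them share a stated
unit. Thus
\[
  \Phi_{\max}\ \ge\ \eta\cdot\frac{2^{n/N}}{2^{N+3}N}\ \ge\ \eta\cdot2^{2^{cN}}
\]
for any fixed $0<c<\ell^{-d}$ and all large $L$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ham}]
Let $j^-\in W_j$ be the predecessor of $j$ on the cycle, and let $\varepsilon=N^{-3}$. Let $j$
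copy $j^-$ with probability $1-\varepsilon$, and otherwise copy a uniformly chosen unit of its
window:
\[
  p_j(+1\mid x)=\frac12\Bigl(1+(1-\varepsilon)x_{j^-}+\frac{\varepsilon}{|W_j|}\sum_{i\in W_j}x_i\Bigr).
\]
This substrate is aligned. In state $\one$, the effect selectivity of $V$ is $1$. Its cause
selectivity is at least $(1+\varepsilon)^{-N}$, because $p_j(+1\mid x)\le\varepsilon$ whenever
$x_{j^-}=-1$. Every system partition separates some unit from its predecessor, and so does
damage at least $\log\frac2{1+\varepsilon}$. Hence
$\phis(V)\ge(1-N\varepsilon)(1-2\varepsilon)\ge1-1/N$.

A proper $S$ with $|S|\ge2$ contains a unit $j$ with $j^-\notin S$. On the effect side $j^-$ is
held at $+1$, and the effect state of $S$ is $\one_S$. Isolating $j$ lowers the probability of
that state from $1$ to no less than $1-\varepsilon/2$, so it does damage at most $\varepsilon$.
By~\eqref{eq:sandwich}, $\phis(S)\le1/N$. The cause side of $S$ has not been used.

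By Lemma~\ref{lem:sufficient}, every linked set is a distinction with
$\phid\ge2^{-N-1}N^{-4}$. At least $\lambda(G)/N$ of them share a unit of their effect purviews.
Lemma~\ref{lem:count} gives
$\log\Phi_{\max}\ge\lambda(G)/N-N-5\log N-3\ge\lambda(G)/N-5N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:arch}]
By Theorem~\ref{thm:wiring} it suffices to count linked sets.

(i) Units at graph distance at most $2$ have a common reader and a common input. Two-colour a
spanning tree, and let $C$ be the smaller colour class. Then $C$ is connected by steps of length
$2$, and every other unit has a neighbour in $C$. So every superset $M$ of $C$ is linked, and
$C\subseteq\Out(M)$. There are at least $2^{N/2}$ such sets.

(ii) The distinguished unit lies in $\Out(M)\cap\In(M)$ for every nonempty $M$. So every
nonempty set is linked, and $\kappa=\bar\kappa=2^N-1$.

(iii) In both wirings, $M$ is linked exactly when at most one of the cyclic gaps between its
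consecutive elements exceeds $2$. Let $f_n$ be the Fibonacci numbers, so that $f_{n+1}$ counts
the ordered sums of ones and twos with total $n$. There are $O(f_N)$ linked sets with no long
gap, and $Nf_{N-g+1}$ with a gap of length $g$, for $3\le g\le N$. Summing over $g$ gives
$\lambda=Nf_N+O(f_N)$. The number of linked sets that miss a given window is
$\sum_{g=4}^N(g-3)f_{N-g+1}=O(f_N)$. Hence both $\kappa$ and $\bar\kappa$ equal $Nf_N+O(f_N)$.

(iv) Let all degrees be at most $\Delta$. The set $\Gamma_i=\In(\Out(\{i\}))$ contains $i$ and
has at most $\Delta^2$ units, and each unit lies in at most $\Delta^2$ of these sets. So we can
choose at least $N/\Delta^4$ of them that are pairwise disjoint. A linked set with two or more
units cannot meet $\Gamma_i$ in $\{i\}$ alone. Therefore
\[
  \lambda\ \le\ N+2^N\bigl(1-2^{-\Delta^2}\bigr)^{N/\Delta^4},
\]
which is $o(2^N)$ when $\Delta\le(1-\delta)\sqrt{\log N}$.

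Conversely, let $k=\lceil\sqrt{2\log N}\,\rceil$, and on $\Z/N\Z$ take the windows
\[
  W_j=j+\{0,1,\dots,k-1,\ k,2k,\dots,k^2\}.
\]
This wiring is strongly connected, and its degrees are $2k\le3\sqrt{\log N}$ for large $N$. Any
two units within distance $k^2$ have a common reader and a common input. A uniformly random
subset misses some run of $k^2$ consecutive units with probability at most
$N2^{-k^2}\le1/N$, and otherwise it is linked. It misses $W_0$ with probability $2^{-2k}$. So
$\kappa=(1-o(1))2^N$.
\end{proof}

\section{The scope of the results}
\label{sec:scope}

\paragraph{The revised theory.} Mayner, Marshall and Tononi~\cite{mayner} have revised the
definition of $\phis$, leaving $\Phi$ unchanged. Let $\mathit{ii}(S)$ be the least of four
numbers: the quantity~\eqref{eq:ii} and the quantity $-\log\sigma$, each taken at the cause state
and at the effect state of $S$. The revised $\phis(S)$ is the minimum of the old value and
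$\mathit{ii}(S)$, and for a single unit it is $\mathit{ii}(S)$. Deterministic substrates,
including the cycle of~\cite{mayeux}, are then no longer complexes.

\begin{proposition}
Under the revised definition, Theorem~\ref{thm:wiring} and Corollary~\ref{cor:arch} hold as
stated, and Theorem~\ref{thm:parity} holds for $0<\eta<1$.
\end{proposition}

\begin{proof}
Only exclusion needs checking, and for $|S|\ge2$ the revision cannot raise $\phis(S)$. A single
unit is its own boundary unit. In a parity lattice its $p_j^c$ is constant, so its
$\mathit{ii}$ is zero. In $\mathscr G(G,o)$ its $\mathit{ii}$ is at most $3H$,
by~\eqref{eq:flat}.

For the whole of an aligned substrate in state $\one$, and for any $j$, \eqref{eq:top} shows that
the mean of $\pi(\one\mid x)/\pi(\one\mid\one)$ is at most $1/(1+a_j(V))$. So~\eqref{eq:ii} is at
least $2^{-N}a_j(V)$ on both sides. In $\mathscr G(G,o)$ both selectivities are at most
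$\frac12$, so the bound $\phis(V)\ge2^{-N}t^{E+N}$ survives. In a parity lattice with $\eta<1$
both selectivities are less than $1$, so $\phis(V)$ remains positive.
\end{proof}

\paragraph{What is not claimed.} As in~\cite{mayeux}, the competing candidates are subsets of the
given units; we do not consider coarse-grainings. Theorem~\ref{thm:wiring} describes the best
substrate on a wiring, and it does not say how a given model of neurons behaves there. In the
substrate that proves it, no transition probability varies by more than $N^{-30N^2}$ with the
input. This shows that the definitions allow doubly exponential $\Phi$ for units that hardly
interact. The proofs have not been checked in a proof assistant.

Two questions remain open. One is the position of $\log\Phi^*(G)$ between $\kappa(G)$ and
$\bar\kappa(G)$ for general directed wirings. The other is which parity lattices are complexes
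when the side is not a multiple of $L_0$.

\end{document}
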